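# Exact uniqueness conditions for the Candecomp/PARAFAC decomposition with circulant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Candecomp/PARAFAC decomposition of order $P\ge3$ with $M\times R$ circulant factors, $R\le M$, is governed by monomial equations in the eigenvalues associated with its factors. Goulart and Favier proved that, under Kruskal's condition, the solutions of these equations differ only by scalings and shifts. For every nonzero complex tensor of this form, we replace Kruskal's condition by a necessary and sufficient one, which depends only on the positions of the zero eigenvalues. For tall factors, apart from a degenerate case that reduces to square factors, the solution is unique up to scaling outside three explicit families. For square factors, uniqueness up to scalings and shifts forces the product of any $P-1$ factor ranks to be at least $M$. We show that this bound is asymptotically attained, for fixed $P$, along every rank profile whose entries tend to infinity. The corresponding conditions for the symmetric decomposition are also determined.

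**Key words.** canonical polyadic decomposition, circulant matrices, monomial equations, identifiability, sumsets

**AMS subject classifications.** 15A69, 11B13

## 1. Introduction

The Candecomp/PARAFAC decomposition (CPD) expresses a tensor as a sum of rank-one terms. It is useful for parameter estimation because these terms are often unique. The classical guarantee is Kruskal's inequality on the $k$-ranks of the factors [14, 16], whose right-hand side cannot be lowered [5]. Weaker sufficient conditions were found by Domanov and De Lathauwer [6] and by Lovitz and Petrov [15], and the latter condition has recently been made algorithmic [17].

When the factors have a known structure, only competing decompositions with that structure matter. Goulart and Favier [8] studied the circulant-constrained CPD (CCPD) and reduced it to a system of monomial equations. Their main theorem states that, under Kruskal's condition, all solutions are related by scalings and a common shift. In the symmetric case, they deduce that there are at most $PM$ solutions. Later work on this model addressed estimators and statistical bounds [7]. The proof in [8] passes through uniqueness among all CPDs, which is a much stronger property than the one required.

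In this paper, we determine exactly when the conclusion of that theorem holds, in which case we call the CCPD *identifiable*. For nonzero tensors of order $P\ge3$, the results are the following.

- Theorem 3.4 gives a necessary and sufficient condition for all $R\le M$. If the first rank-one term is not invariant under a shift by $R$, there are one, two or infinitely many solutions up to scaling, and each case is described explicitly. Otherwise, the condition consists of a sumset test and a test on an integer matrix.
- For square factors, Theorem 3.7 finds the sharp bound on the sum of the ranks that *forces* identifiability. Theorem 3.9 finds, asymptotically as all ranks grow, the ranks that *allow* it. In particular, suitable factors of rank $(1+o(1))M^{1/(P-1)}$ are identifiable, whereas the conditions of Kruskal and of Lovitz and Petrov require an average rank above $2M/P$. These tensors have infinitely many unconstrained decompositions with $M$ terms, so no uniqueness theorem for general CPDs covers them.
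- Theorem 3.11 treats the symmetric CCPD. Outside the shift-invariant case, the bound $PM$ becomes an exact count, $P$ or $2P$, with no assumption on ranks.

Section 2 recalls the model and the known uniqueness results. Section 3 proves the new results and compares them with earlier work. Examples are given in §4, and §5 concludes.

*Notational conventions:* Vectors in $\mathbb C^M$ are functions on $\mathbb Z_M$, and $\omega=e^{2\pi i/M}$. The outer product is denoted by $\circ$. For $k=(k_1,\dots,k_P)\in\mathbb Z_M^P$, we put $|k|=k_1+\dots+k_P\in\mathbb Z_M$. For sets $A,B$ and an integer $a$, we write $A+B=\{x+y:x\in A,\ y\in B\}$ and $aA=\{ax:x\in A\}$.

## 2. Review of the circulant-constrained CPD

### 2.1. The monomial equations

Let $P\ge3$, $M\ge2$ and $1\le R\le M$, and let $\Pi$ be the cyclic shift of $\mathbb C^M$. The CCPD with factors $\mathbf C^{(p)}=[\mathbf c^{(p)}\ \ \Pi\mathbf c^{(p)}\ \cdots\ \Pi^{R-1}\mathbf c^{(p)}]$ is

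$$\mathcal T=\sum_{r=0}^{R-1}\Pi^r\mathbf c^{(1)}\circ\dots\circ\Pi^r\mathbf c^{(P)}.$$

**We assume throughout that $\mathcal T\ne0$.** Let $\lambda_p(k)=\sum_j\mathbf c^{(p)}(j)\,\omega^{-jk}$ be the eigenvalues of the square circulant matrix generated by $\mathbf c^{(p)}$, and let $S_p\subseteq\mathbb Z_M$ be the support of $\lambda_p$. The Fourier transform turns $\mathbf C^{(p)}$ into the row-scaled Vandermonde matrix $[\lambda_p(k)\omega^{-kr}]_{k,r}$. Hence $\operatorname{rank}\mathbf C^{(p)}=\min(R,|S_p|)$.

The unitary multidimensional Fourier transform of $\mathcal T$ has entries [8, (3.11)]

$$y(k)=M^{-P/2}\prod_{p=1}^P\lambda_p(k_p)\sum_{r=0}^{R-1}\omega^{-r|k|}.\tag{2.1}$$

A *solution* is a family $\mu=(\mu_1,\dots,\mu_P)$ that satisfies (2.1) in place of $\lambda$. Solutions correspond to the CCPDs of $\mathcal T$ with $R$ columns. Put

$$d=\gcd(M,R),\qquad H=\{s\in\mathbb Z_M:Rs=0\},$$

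so that $H$ is the subgroup of order $d$. The geometric sum in (2.1) is nonzero exactly when $|k|=0$ or $|k|\notin H$ [8, Proposition 3.5]. We call such tuples $k$ *visible*. With

$$\mathcal X=\lambda_1\circ\dots\circ\lambda_P,\qquad \mathcal Z=\mu_1\circ\dots\circ\mu_P,$$

the family $\mu$ is a solution if and only if $\mathcal Z$ and $\mathcal X$ agree at all visible tuples. In that case $\mathcal Z\neq0$.

### 2.2. Uniqueness

A solution is *trivial* if

$$\mu_p(k)=\alpha_p\,\omega^{-rk}\lambda_p(k)\quad\text{for all }p,k,\qquad\text{with }\prod_p\alpha_p=1,\quad 0\le r<R.$$

The CCPD is *identifiable* if all its solutions are trivial. Let $U$ multiply the $k$th entry of a vector by $\omega^{-k}$, and let it act on tensors in all modes simultaneously. Then $\mu$ is trivial exactly when $\mathcal Z=U^r\mathcal X$ for some $0\le r<R$. Counting solutions *up to scaling* means counting the tensors $\mathcal Z$.

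The $k$-rank $k_{\mathbf A}$ is the largest $j$ such that any $j$ columns of $\mathbf A$ are linearly independent.

**Theorem 2.1** ([8, Theorem 3.8]). *If $R>1$ and $\sum_pk_{\mathbf C^{(p)}}\ge2R+P-1$, then the CCPD is identifiable.*

We shall use the following generalization of Kruskal's theorem.

**Theorem 2.2** ([15, Theorem 2]). *Consider a sum of $n\ge2$ nonzero rank-one tensors of order $P\ge3$. For a set $J$ of terms, let $\rho_p(J)$ be the dimension of the span of their $p$th factors. Suppose that $\sum_p\rho_p(J)\ge2|J|+P-1$ whenever $|J|\ge2$. Then every decomposition of the sum into at most $n$ nonzero rank-one tensors consists of the same terms.*

## 3. Solutions of the monomial equations

We first treat arbitrary $R\le M$. We then study the ranks of identifiable square factors, and finally the symmetric CCPD.

### 3.1. General CCPD

Let $\bar S_p$ be the image of $S_p$ in $\mathbb Z_M/H$, and put

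$$G=U^R,\qquad K=S_1+\dots+S_P,\qquad K_p=\sum_{j\ne p}S_j.$$

Note that $K\subseteq H$ is equivalent to $G\mathcal X=\mathcal X$. This always holds for square factors. For tall factors, it requires every $\mathbf c^{(p)}$ to be an eigenvector of $\Pi^R$.

**Definition 3.1.** A vector is *spread* if its support meets at least two cosets of $H$. We denote by $q$ the number of spread vectors among $\lambda_1,\dots,\lambda_P$.

A *multiplier* is a family of maps $f_p:S_p\to\mathbb C^*$ such that $\prod_pf_p(k_p)=1$ for all $k\in\prod_pS_p$ with $|k|=0$. It is *affine* if $f_p(k)=\alpha_p\omega^{-rk}$ with $r\in\mathbb Z$ and $\prod_p\alpha_p=1$.

The first lemma replaces a sum of $R$ terms by a sum of two. It is a tensor form of the displacement idea for Toeplitz matrices [12].

**Lemma 3.2.**

(i) *The family $\mu$ is a solution if and only if $\mathcal Z(k)=\mathcal X(k)$ whenever $|k|=0$, and*

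$$\mathcal Z-G\mathcal Z=\mathcal X-G\mathcal X.\tag{3.1}$$

(ii) *If $K_p$ is a coset of $H$, then every $k_p\in\mathbb Z_M$ extends to a visible tuple with $k_j\in S_j$ for all $j\ne p$. In particular, for every solution, $\mu_p$ has no zero on $S_p$.*

*Proof.* The $k$th entry of $\mathcal Z-G\mathcal Z$ is $(1-\omega^{-R|k|})\mathcal Z(k)$. Thus (3.1) says that $\mathcal Z(k)=\mathcal X(k)$ for $|k|\notin H$, which proves (i). For (ii), the coset $k_p+K_p$ either contains $0$ or is disjoint from $H$. If $k_p\in S_p$, the resulting visible tuple satisfies $\mathcal Z(k)=\mathcal X(k)\ne0$. ∎

**Lemma 3.3.** *Let $\mathcal Z=\mu_1\circ\dots\circ\mu_P\ne0$. If at most one $\mu_p$ is spread, then $\mathcal Z-G\mathcal Z$ has rank at most one. If at least two are spread, then for every $p$ the mode-$p$ unfolding of $\mathcal Z-G\mathcal Z$ has column space $\operatorname{span}(\mu_p,G\mu_p)$. This space has dimension two if $\mu_p$ is spread and one otherwise.*

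*Proof.* A nonzero vector is an eigenvector of $G$ exactly when it is not spread. Such a vector can be factored out of $\mathcal Z-G\mathcal Z$, which gives the first assertion. The mode-$p$ unfolding is $\mu_pv^T-(G\mu_p)v'^T$, where $v$ and $v'$ are the Kronecker products of the $\mu_j$ and of the $G\mu_j$ over $j\ne p$. If one of these $\mu_j$ is spread, then $v$ and $v'$ are independent. This gives the second assertion. ∎

**Theorem 3.4.** *The CCPD is identifiable if and only if none of the following holds.*

(a) *Some $K_p$ is a proper subset of a coset of $H$.*

(b) *Two of the sets $\bar S_p$ have two elements and the others have one, two of the four tuples in $\prod_p\bar S_p$ have sum zero, and $0\notin K$.*

(c) *$q\ge3$, $2RK=\{0\}$ and $0\notin K$.*

(d) *$K\subseteq H$, and some multiplier is not affine.*

*If $K\not\subseteq H$, the number of solutions up to scaling is infinite under* (a) *or* (b), *two under* (c), *and one otherwise.*

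*If $K\subseteq H$ and* (a) *fails, the solutions are exactly the families $(f_p\lambda_p)$, extended by zero outside the supports, where $f$ is a multiplier. If* (d) *also fails, there are exactly $d$ of them up to scaling.*

*Proof.* Suppose that (a) holds. Choose $k_p$ such that $-k_p$ lies in the coset containing $K_p$ but not in $K_p$. Then $k_p+K_p\subseteq H\setminus\{0\}$, so changing $\lambda_p(k_p)$ affects no visible entry. This gives infinitely many tensors $\mathcal Z$, of which only finitely many are trivial.

From now on, assume that (a) fails and let $\mu$ be a solution. Since $q\ge1$ implies $K\not\subseteq H$, the following four cases are exhaustive and disjoint.

*Case 1: $q\ge3$.* Theorem 2.2 applies to the two terms $\mathcal X$ and $-G\mathcal X$. By (3.1), $\mathcal Z$ is one of them. By Lemma 3.2(i), the tensor $-G\mathcal X$ gives a solution exactly when $G^2\mathcal X=\mathcal X$ and $\mathcal X$ vanishes at all zero-sum tuples. This is condition (c).

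It remains to show that this second solution is not trivial. Under (c), the set $RK$ has at least two elements and is annihilated by $2$. So $M$ is even, and there are integers $s,s'$ representing elements of $K$ with $Rs\equiv0$ and $Rs'\equiv M/2\pmod M$. If $-G\mathcal X=U^r\mathcal X$, then

$$(R-r)s\equiv(R-r)s'\equiv M/2\pmod M.$$

Every integer congruent to $M/2$ has the same $2$-adic valuation as $M/2$. Hence $s$ and $s'$ have equal valuations, and so do $Rs$ and $Rs'$. This contradicts $M\mid Rs$.

*Case 2: $q=2$.* Say that $\lambda_1$ and $\lambda_2$ are spread. By (3.1) and Lemma 3.3, at least two $\mu_p$ are spread, and $\operatorname{span}(\mu_p,G\mu_p)=\operatorname{span}(\lambda_p,G\lambda_p)$ for all $p$. After scaling, we may therefore assume that $\mu_p=\lambda_p$ for $p\ge3$. Moreover, on each coset $i\in\bar S_1$ we have $\mu_1=a_i\lambda_1$, and on each coset $j\in\bar S_2$ we have $\mu_2=b_j\lambda_2$, for scalars $a_i,b_j$. Both vectors vanish on the remaining cosets.

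Let $\bar S_3+\dots+\bar S_P=\{w\}$. Form the bipartite graph that joins $i\in\bar S_1$ to $j\in\bar S_2$ when $i+j+w\ne0$. Equation (3.1) says that $a_ib_j=1$ on every edge. Hence $\mathcal Z=\mathcal X$ if the graph is connected.

The missing edges form a matching, so no vertex is isolated. If one side has at least three vertices, any two vertices of the other side have a common neighbor, and the graph is connected. It is therefore disconnected exactly when both sides have two vertices and two edges are missing. In that event, (3.1) allows precisely the values $\tau$ and $\tau^{-1}$ for $a_ib_j$ on the two missing edges, with $\tau\in\mathbb C^*$ arbitrary.

If $0\in K$, a zero-sum tuple of $\prod_pS_p$ lies over a missing edge and forces $\tau=1$. If $0\notin K$, we are in situation (b), and every $\tau$ gives a different solution.

*Case 3: $q\le1$ and $K\not\subseteq H$.* By (3.1) and Lemma 3.3, at most one $\mu_p$ is spread. If $\lambda_p$ is spread, then $K_p$ lies in a coset of $H$, and equals it because (a) fails. Lemma 3.2(ii) then shows that $\mu_p$ is spread too. In all cases, there is thus a mode $p$ such that neither $\lambda_j$ nor $\mu_j$ is spread for any $j\ne p$. For this $p$, the set $K_p$ is a coset of $H$.

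Choose $k^0\in\prod_jS_j$ with $|k^0|\notin H$. Since $\mathcal Z(k^0)=\mathcal X(k^0)\ne0$, both $\lambda_j$ and $\mu_j$ are supported in $k_j^0+H$ for $j\ne p$. The slices $k_p=k_p^0$ of $\mathcal X$ and $\mathcal Z$ are therefore supported on visible tuples, so they coincide. After scaling, $\mu_j=\lambda_j$ for all $j\ne p$. The visible tuples of Lemma 3.2(ii) now give $\mu_p=\lambda_p$.

*Case 4: $K\subseteq H$.* Every $K_p$ is a coset of $H$, and $K=H$. By Lemma 3.2(ii), no $\mu_p$ has a zero on $S_p$. Extending any $k_p\notin S_p$ to a visible tuple as in that lemma then gives $\mu_p(k_p)=0$. The visible tuples of $\prod_pS_p$ are its zero-sum tuples, so the solutions are exactly the products of $\lambda$ with multipliers.

A multiplier is affine exactly when the corresponding tensor is $U^r\mathcal X$ for some integer $r$. Since $K=H$, we have $U^r\mathcal X=U^{r'}\mathcal X$ if and only if $r\equiv r'\pmod d$. As $d\le R$, the affine multipliers give precisely the trivial solutions, and there are $d$ of these up to scaling. ∎

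**Corollary 3.5.** *The solution is unique up to scaling, with no shift ambiguity, in each of the following situations:*

(i) *$d=1$;*

(ii) *$|S_p|>d$ and $|S_{p'}|>2d$ for some $p\ne p'$;*

(iii) *Kruskal's condition holds and $R$ does not divide $M$.*

*Proof.* In (i), every tuple is visible. In (ii), we have $q\ge2$ and $|\bar S_{p'}|\ge3$. Condition (a) requires $q\le1$, while (b) and (c) require $|\bar S_j|\le2$ for all $j$. In (iii), the CCPD is identifiable by Theorem 2.1, so it suffices to exclude $K\subseteq H$. That inclusion would give $U^d\mathcal X=\mathcal X$ with $d<R$, making all $k$-ranks equal to one. ∎

Condition (d) can be decided by the standard lattice method for monomial systems, as used in [3, 11].

**Proposition 3.6.** *Suppose that $K\subseteq H$ and that* (a) *fails. Let $\mathbf A$ be the $0/1$ incidence matrix whose rows are the zero-sum tuples of $\prod_pS_p$ and whose columns are the $n=\sum_p|S_p|$ pairs $(p,k)$ with $k\in S_p$. The CCPD is identifiable if and only if $\mathbf A$ has rank $n-P+1$ and its nonzero invariant factors have product $d$.*

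*Proof.* Let $a_1,a_2,\dots$ be the nonzero invariant factors. The Smith normal form identifies the group of multipliers with $(\mathbb C^*)^{n-\operatorname{rank}\mathbf A}\times\prod_i\mathbb Z_{a_i}$. By Case 4, the affine multipliers form a closed subgroup of dimension $P-1$ with $d$ components. The two groups coincide exactly when they have the same dimension and the same number of components. ∎

Smith normal forms are computable in polynomial time [13]. For fixed $P$, identifiability can thus be decided from the supports in time polynomial in $M$.

### 3.2. Square factors

In this subsection $R=M$, so that $H=\mathbb Z_M$ and $\operatorname{rank}\mathbf C^{(p)}=|S_p|$. By Theorem 3.4, the CCPD is identifiable exactly when every $K_p$ equals $\mathbb Z_M$ and every multiplier is affine.

#### 3.2.1. Ranks that force identifiability

For a divisor $m$ of $M$, let $\nu_p(m)$ be the number of residues modulo $m$ met by $S_p$. We reduce the exponentially many inequalities of Theorem 2.2 to one per divisor. The argument follows the use of submodularity and translation invariance for Cayley graphs [10].

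**Theorem 3.7.** *Let $R=M$. The CCPD satisfies the hypothesis of Theorem 2.2 if and only if*

$$\sum_p\nu_p(m)\ge2m+P-1\qquad\text{for every divisor }m>1\text{ of }M,\tag{3.2}$$

*and it is then identifiable. In particular, if $m_0$ is the least prime factor of $M$, the CCPD is identifiable whenever*

$$\sum_p\operatorname{rank}\mathbf C^{(p)}>\Big(2+\frac{P-2}{m_0}\Big)M.\tag{3.3}$$

*For all $M$ and $P$, there is a non-identifiable CCPD for which the two sides of* (3.3) *are equal.*

*Proof.* For nonempty $J\subseteq\mathbb Z_M$, put

$$\phi(J)=\sum_p(\rho_p(J)-1)-2(|J|-1).$$

This function is translation invariant, vanishes on singletons, and is submodular on intersecting pairs. The hypothesis of Theorem 2.2 is that $\phi(J)\ge1$ for $|J|\ge2$.

Let $J$ be the subgroup of order $m$. The row $(\omega^{-kr})_{r\in J}$ depends only on $k$ modulo $m$, and distinct residues give independent rows. So $\rho_p(J)=\nu_p(m)$, and that hypothesis implies (3.2).

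Conversely, assume (3.2). Choose a minimizer $J$ of $\phi$ of largest cardinality, translated so that $0\in J$. For $j\in J$, the set $J-j$ is a minimizer that meets $J$. By submodularity, $J\cup(J-j)$ is a minimizer, so $J-j=J$. Thus $J$ is a subgroup with $\phi(J)\le0$, and (3.2) forces $J=\{0\}$. The minimum is therefore $0$ and is attained only by singletons. Theorem 2.2 applies and gives $\mathcal Z=U^r\mathcal X$ for every solution.

Since $\nu_p(m)\ge|S_p|m/M$, inequality (3.3) gives $\sum_p\nu_p(m)>2m+P-2$, which is (3.2). For sharpness, take $S_1=S_2=\mathbb Z_M$ and $S_p=m_0\mathbb Z_M$ for $p\ge3$. Set $f_1=2$ and $f_2=1/2$ on $m_0\mathbb Z_M$, and let all other values be $1$. This is a non-affine multiplier. ∎

#### 3.2.2. Ranks that allow identifiability

Identifiability can hold far below these bounds. To construct extremal supports for every $M$, including primes, we need approximate divisors.

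**Lemma 3.8.** *Fix an integer $j\ge2$. Suppose that $x\to\infty$, $N/x\to\infty$ and $N\le x^j$. Then there is an integer $b=(1+o(1))x$ such that the fractional part of $N/b$ is $o(1)$.*

*Proof.* We use van der Corput's estimate [9, Theorem 2.9]. Let $g$ be a real function with $j$ continuous derivatives on an interval $I\subseteq(x,2x]$, and suppose that $|g^{(i)}|\asymp Fx^{-i}$ for $1\le i\le j$. Then

$$\sum_{b\in I\cap\mathbb Z}e^{2\pi ig(b)}\ll x\,(F/x^j)^{1/(2^j-2)}+x/F.$$

Fix $0<\varepsilon<1$ and an integer $h\ne0$. With $I=(x,(1+\varepsilon)x]$, $g(t)=hN/t$ and $F=N/x$, the sum is $o(x)$. By Weyl's criterion, the fractional parts of $N/b$ for $b\in I\cap\mathbb Z$ become equidistributed, so eventually one of them is below $\varepsilon$. Now let $\varepsilon$ tend to zero sufficiently slowly. ∎

**Theorem 3.9.** *Let $R=M$ and fix $P\ge3$.*

(i) *In an identifiable CCPD, the product of the ranks of any $P-1$ factors is at least $M$.*

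(ii) *Let $n_1,\dots,n_P$ be real numbers depending on $M$. Suppose that each tends to infinity with $M$ and that the product of any $P-1$ of them is at least $M$. Then there are sets $S_p=-S_p\subseteq\mathbb Z_M$, with $|S_p|\le(1+o(1))n_p$, such that every CCPD with these supports is identifiable.*

*Proof.* Part (i) follows from $K_p=\mathbb Z_M$.

For (ii), put $Q=P-1$. Replace each $n_p$ by $\min(n_p,M)$, and relabel so that $n_P\ge n_1\ge\dots\ge n_Q$. After raising $n_1,\dots,n_Q$ to a common power in $[1/Q,1]$, we may assume that $n_1\cdots n_Q=M$. All $n_p$ still tend to infinity.

*Step 1: a nearly rectangular presentation of $\mathbb Z_M$.* Put $M_0=M$. For $i=1,\dots,Q-1$ in turn, Lemma 3.8 with $x=n_i$, $N=M_{i-1}$ and $j=P$ gives integers satisfying

$$M_{i-1}=b_iM_i+r_i,\qquad b_i=(1+o(1))n_i,\qquad 0\le r_i=o(n_i).$$

The lemma applies because, inductively, $M_{i-1}=(1+o(1))n_i\cdots n_Q$. Put $b_Q=M_{Q-1}=(1+o(1))n_Q$.

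Let $e_1,\dots,e_Q$ be the standard basis of $\mathbb Z^Q$. Define a surjective homomorphism $\psi:\mathbb Z^Q\to\mathbb Z_M$ by $\psi(e_1)=1$ and $\psi(e_i)=b_1\cdots b_{i-1}$. Its kernel is generated by

$$w_i=b_ie_i-e_{i+1}\quad(i<Q),\qquad w_Q=b_Qe_Q+\sum_{i<Q}r_ie_i.$$

Indeed, modulo $w_1,\dots,w_{Q-1}$ we have $e_i\equiv b_1\cdots b_{i-1}e_1$ and $w_Q\equiv Me_1$. The matrix with columns $w_i$ has the form

$$\mathbf W=\operatorname{diag}(n_1,\dots,n_Q)\,(\mathbf I+o(1)).\tag{3.4}$$

*Step 2: $P$ sets, any $P-1$ of which have sum $\mathbb Z_M$.* We take the $Q$ coordinate axes and a discretized diagonal. Put $u_i=e_i$ and $\ell_i=n_i$ for $i\le Q$, and put $u_P=(n_1,\dots,n_Q)/n_1$ and $\ell_P=n_1$. Let $[\cdot]$ round each coordinate toward zero, and define

$$A_p=\{[tu_p]:t\in\mathbb Z,\ |t|\le(\tfrac12+\delta)\ell_p\}.$$

Here $\delta\to0$ slowly enough to absorb the error terms below, which are uniform.

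Write any $x\in\mathbb Z^Q$ as $\mathbf Wz$ with $z\in\mathbb R^Q$. Adding an integer vector to $z$ keeps $x$ integral and preserves $\psi(x)$. If we arrange that $z\in[-\frac12,\frac12]^Q$, then (3.4) gives $x\in A_1+\dots+A_Q$.

To omit a mode $i\le Q$ instead, observe that $(1,\dots,1)$ and the $e_j$ with $j\ne i$ form a basis of $\mathbb Z^Q$. We can therefore arrange that

$$z=\tau(1,\dots,1)+\sum_{j\ne i}\tau_je_j,\qquad|\tau|,|\tau_j|\le\tfrac12.$$

Then $x_i=(\tau+o(1))n_i$ and $x_j=(\tau+\tau_j+o(1))n_j$. Since $n_i/n_1\le1$, there is an integer $t$ with $[tn_i/n_1]=x_i$, and it satisfies $t=(\tau+o(1))n_1$. The vector $x-[tu_P]$ has $i$th coordinate zero and $j$th coordinate $(\tau_j+o(1))n_j$. Hence $x\in\sum_{p\ne i}A_p$. So any $P-1$ of the sets $\psi(A_p)$ have sum $\mathbb Z_M$.

*Step 3: adding a negligible number of points.* We use a baby-step giant-step construction. Let $s=\lceil\sqrt{n_Q}\rceil$. Let $\Delta$ consist of the integer points within $\ell^\infty$-distance $2$ of one of the real segments $\{tu_p:|t|\le s\}$. This set is symmetric, has $O(s)$ points, contains $0$ and all $e_i$, and is connected by the steps $\pm e_i$.

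Let $\Gamma$ be the union of the following sets and their negatives:

- the set $\Delta$;
- the points $[tu_p]$ with $1\le p\le P$, $t\in s\mathbb Z$ and $|t|\le\ell_p$;
- for each $i$, a path from $0$ to $w_i$ with $O(n_1/s)$ steps of the form $ae_j$, where $|a|\le s$.

Then $|\Gamma|=O(s+n_1/s)=o(n_1)$. Whenever $|t-t'|\le s$, we have $[tu_p]-[t'u_p]\in\Delta$. It follows that $\Gamma$ is connected by steps in $\Delta$, and that $A_p\subseteq\Gamma+\Delta$. Define

$$S_p=\psi(A_p\cup\Gamma)\quad(p=1,P),\qquad S_p=\psi(A_p\cup\Delta)\quad(1<p<P).$$

These sets are symmetric and have the required sizes. Step 2 gives $K_p=\mathbb Z_M$ for every $p$, which also ensures $\mathcal T\neq0$.

*Step 4: every multiplier is affine.* Let $f$ be a multiplier. Since $\prod_pf_p(0)=1$, we may rescale so that all $f_p(0)=1$. Put $F_p=f_p\circ\psi$. Filling unused modes with zeros gives, for distinct modes $p,p',p''$,

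$$F_p(x)F_{p'}(-x)=1,\qquad F_p(x+x')F_{p'}(-x)F_{p''}(-x')=1,\tag{3.5}$$

whenever the values are defined.

Since $P\ge3$, the first identity shows that all $F_p$ agree on $\Delta$ with a single function $F$, and that $F(-x)=F(x)^{-1}$. Let $\chi:\mathbb Z^Q\to\mathbb C^*$ be the homomorphism with $\chi(e_i)=F(e_i)$. The second identity with $x'=\pm e_i$, together with the connectedness of $\Delta$, gives $F=\chi$ on $\Delta$.

Next let $x,x+x'\in\Gamma$ with $x'\in\Delta$. Applying (3.5) in the modes $1,P,2$ gives $F_1(x+x')=F_1(x)\chi(x')$. Thus $F_1=\chi$ on $\Gamma$, and hence also $F_P=\chi$ on $\Gamma$. In particular, $\chi(w_i)=f_1(0)=1$ for every $i$. Therefore $\chi(x)=\omega^{-r\psi(x)}$ for some integer $r$.

Finally, write any element of $A_p$ as $x+x'$ with $x\in\Gamma$ and $x'\in\Delta$. Choose $p'\in\{1,P\}\setminus\{p\}$ and a third mode $p''$. Then (3.5) gives $F_p(x+x')=\chi(x+x')$. So $f$ is affine, and Theorem 3.4 completes the proof. ∎

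**Corollary 3.10.** *Fix $P\ge3$. Among identifiable CCPDs with square factors, the least possible value of $\max_p\operatorname{rank}\mathbf C^{(p)}$ is $(1+o(1))M^{1/(P-1)}$. This is attained asymptotically by real factors. For large $M$, tensors attaining it have infinitely many unconstrained decompositions into $M$ rank-one terms.*

*Proof.* Apply Theorem 3.9 with all $n_p$ equal to $n=M^{1/(P-1)}$. The supports are symmetric, so their indicator functions define real factors.

If all ranks are at most $(1+o(1))n$, then part (i) shows that all equal $(1+o(1))n$. The tensor product of the column spaces has dimension $(1+o(1))n^P$. The $M$-tuples of nonzero rank-one tensors in that space form an irreducible variety of dimension

$$M\Big(\sum_p|S_p|-P+1\Big)=(P+o(1))n^P.$$

Every nonempty fiber of the summation map therefore has positive dimension. ∎

### 3.3. Symmetric CCPD

Let again $R\le M$, and suppose that all $\lambda_p$ equal one vector $\lambda$ with support $S$. A *symmetric solution* is a vector $\mu$ for which $(\mu,\dots,\mu)$ is a solution. *Symmetric multipliers* are defined in the same way. Under Kruskal's condition, there are at most $PM$ symmetric solutions [8, Theorem 3.11].

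**Theorem 3.11.**

(i) *If $K\not\subseteq H$, there are exactly $2P$ symmetric solutions when condition* (c) *of Theorem 3.4 holds, and exactly $P$ otherwise.*

(ii) *If $K\subseteq H$, all symmetric solutions are trivial if and only if every symmetric multiplier is affine and every $k\in\mathbb Z_M$ occurs in a visible tuple with entries in $S\cup\{k\}$. Their number is then $P|L|$, where $L$ is the subgroup generated by $S-S$.*

*Proof.* (i) If $\lambda$ is spread, then $q=P$. By Case 1 of Theorem 3.4, the possible tensors $\mathcal Z$ are $\mathcal X$ and, exactly under (c), $-G\mathcal X$. Each is the $P$th outer power of exactly $P$ vectors.

If $\lambda$ is not spread, then (3.1) and Lemma 3.3 show that $\mu$ is not spread either. Choose $k^0\in S^P$ with $|k^0|\notin H$. Both $\mathcal X$ and $\mathcal Z$ are nonzero at $k^0$, so both are supported on tuples with sum in $|k^0|+H$. These tuples are visible, and hence $\mathcal Z=\mathcal X$.

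(ii) If some $k$ occurs in no such tuple, then $\lambda(k)$ can be changed freely, and there are nontrivial solutions. Otherwise, the tuples for $k\in S$ show that $\mu$ has no zero on $S$. The tuples for $k\notin S$ then show that $\mu(k)=0$. So the symmetric solutions are the products of $\lambda$ with symmetric multipliers. Since $U^d\mathcal X=\mathcal X$, the trivial ones correspond to the affine multipliers $\alpha\omega^{-rk}$ with $\alpha^P=1$.

Taking ratios of values maps these multipliers onto the character group of $L$. The kernel consists of the $P$ constant multipliers, which gives the count. ∎

**Corollary 3.12.** *Fix $P\ge3$ and let $R=M$. The least rank of a factor for which all symmetric solutions are trivial has order $M^{1/(P-1)}$.*

*Proof.* By Theorem 3.11(ii), for every $k$ there is some $1\le j\le P$ such that $-jk$ is a sum of $P-j$ elements of $S$. Hence $M\le\sum_{j=1}^Pj|S|^{P-j}\le P^2|S|^{P-1}$.

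Conversely, let $S$ be the union of the supports constructed in Theorem 3.9 for $n_p=M^{1/(P-1)}$. Every residue is a sum of $P-1$ elements of $S$. A symmetric multiplier $f$ equals $\alpha_p\omega^{-rk}$ on $S_p$, and $\alpha_p=f(0)$ for all $p$. So $f$ is affine. ∎

### 3.4. Comparison with existing uniqueness results

Theorem 2.1 and its direct extension through Theorem 2.2 both require the factor ranks to have sum at least $2R+P-1$. In Corollary 3.5(ii), only two factors are constrained, and the constraint involves $\gcd(M,R)$ rather than $R$. For square factors, Theorem 3.7 describes exactly what Theorem 2.2 certifies. Criteria based on compound matrices [6] or on merging modes [15] can certify more, but they still conclude that the unconstrained CPD is unique. By Corollary 3.10, no criterion with that conclusion can recover Theorem 3.9.

For a square symmetric CCPD, $\mathcal T$ is an autocorrelation of order $P$. Sufficient sumset conditions for recovering a signal from autocorrelations go back to Adler and Konheim [1], with recent refinements in [2]. Those results concern one real signal and use all orders up to a bound, including the second, which reveals the Fourier support. Here only one order is available, and the factors may be distinct and complex. Multipliers are also a multipartite analogue of Freiman homomorphisms, whose affineness on random sets is studied in [4].

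Finally, (2.1) is a rank-one completion problem. The effect of zero entries and the use of graphs and lattices are familiar in that setting [11, 18], and we claim no novelty for the method of Proposition 3.6. The new results are the classification for the circulant pattern of visible entries, with arbitrary zeros, and the sharp rank bounds.

## 4. Illustrative examples

All examples have $P=3$.

**Example 4.1.** Let $M=8$ and $R=4$, so that $H$ consists of the even residues. For $S_1=S_2=\{1,2\}$ and $S_3=\{1\}$, the only nonzero visible entries are $\lambda_1(1)\lambda_2(1)\lambda_3(1)$ and $\lambda_1(2)\lambda_2(2)\lambda_3(1)$. We may multiply $\lambda_1(2)$ by any $\tau\ne0$ and divide $\lambda_2(2)$ by $\tau$. This is condition (b).

**Example 4.2.** With the same $M$ and $R$, consider a symmetric CCPD with $S=\{1,2\}$. Then $K=\{3,4,5,6\}$, and (c) holds. The nonzero equations prescribe $\lambda(1)^3$ and $\lambda(1)\lambda(2)^2$. There are $2P=6$ symmetric solutions, three of which are nontrivial.

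**Example 4.3.** Let $R=M$ and $S_p=\{0,\pm1,\pm2,\pm4\}$ for all $p$. Both for $M=12$ and for $M=13$, every $K_p$ equals $\mathbb Z_M$. As in (3.5), every multiplier with $f_p(0)=1$ has the form $f_p(k)=\tau^k$ on the listed integers.

For $M=12$, the tuple $(4,4,4)$ forces $\tau^{12}=1$. The CCPD is identifiable, although the ranks have sum $21$ and Theorems 2.1 and 2.2 require at least $26$. For $M=13$, a triple with sum zero modulo $M$ has sum zero in $\mathbb Z$. Thus $\tau$ is arbitrary, and (d) holds.

## 5. Concluding remarks

For nonzero tensors of order at least three, identifiability of a CCPD depends only on the Fourier supports of its generating vectors, and Theorem 3.4 decides it in every case. For square factors, (3.3) is the sharp bound on the sum of the ranks that guarantees identifiability. The product bound of Theorem 3.9 describes asymptotically the ranks at which it becomes possible.

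Two extremal questions remain: the attainable rank profiles when some ranks stay bounded, and the leading constant in Corollary 3.12. Our results also concern exact data only, and we have not studied the sensitivity of the extremal constructions to noise.
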